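# A Square-Root Law for the Number of Heads in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How to divide a fixed width among heads is a basic design question for self-attention. Gaussian equivalence predicts that more heads are always better, but it has been established only for a fixed head count. We determine the output spectrum of a random softmax attention layer uniformly in the head count, together with the first correction to Gaussian equivalence. This correction is inversely proportional to the head width and creates an optimum. For readout learning from frozen features, the optimal head count and head width both grow as the square root of the total width, with explicit constants. The optimum is the same for multi-head, grouped-query, and multi-query attention.

## 1 Introduction

Multi-head self-attention splits a total width $D$ into $h$ heads of width $k=D/h$. The split leaves the parameter count unchanged, yet Vaswani et al. (2017) already observed that both too few and too many heads reduce performance. A theory of the layer should explain this optimum and say how it moves with $D$.

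Hayase and Karakida (2026) proved Gaussian equivalence (GE) for the multi-head layer, with $h$ fixed and all widths proportional to the context length $n$. Their limiting spectrum predicts the training loss and estimation error of a linear readout. At fixed total widths, the training loss and the optimally regularized error both decrease with $h$. The limit assigns no cost to narrow heads, because every head in it is infinitely wide.

We let the head count range from one to order $n$ and compute that cost. The mean output spectrum has an expansion

$$\nu+\frac1h\,\Lambda_{\mathcal A}+\frac1k\,\Lambda_{\mathcal B}+o\Big(\frac1h+\frac1k\Big)$$

with explicit coefficients (Theorem 3.1). GE supplies the term of order $1/h$ and misses the term of order $1/k$. We then prove that both terms are harmful, so that the optimal head count is asymptotic to an explicit multiple of $\sqrt D$ (Theorem 3.2).

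With query or query–key normalization, this law holds for the Bayes estimation error at every noise level and for the training loss at every time. Without normalization, it holds for the Bayes error whenever values are no wider than keys. At $n=D=4096$ and the temperature and noise level used by Hayase and Karakida, the formula gives head width about $43$ without normalization and $110$ with query–key normalization.

At the optimum, both terms have size $n^{-1/2}$. The existing normalizer and row-replacement estimates have errors $n^{-1/2+o(1)}$ even for fixed $h$, so they cannot resolve the optimum. We reduce both errors below this scale, uniformly over the relevant head counts.

### 1.1 Related Work

The closest work is Hayase and Karakida (2026), from which we take the model, the readout problems, and the fixed-$h$ law. It builds on the single-head equivalence of Hayase et al. (2026) and the spectral-gap analysis of Nait Saada et al. (2025). Jerschow (2026) treats the single-head spectral edge. Hron et al. (2020) and Bordelon et al. (2024) send the head count to infinity at fixed context length.

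The trade-off between head count and head width has been studied through expressivity (Bhojanapalli et al., 2020; Yu et al., 2025). Saratchandran et al. (2025) model heads as independent Gaussian blocks and show that adding heads improves conditioning. Fokoué (2026) treats heads as Nadaraya–Watson estimators and obtains a head width that grows logarithmically with sample size. We analyze the softmax layer itself, including its value and output projections.

Several techniques below are standard.

- Lemma 4.1 uses the leave-one-out method of Bai and Zhou (2008) and Louart et al. (2018). Its dimension-free form is in the spirit of Cheng and Montanari (2024) and Defilippis et al. (2024). Rows with independent blocks were studied by Bryson et al. (2021).
- The Taylor expansion of an inner-product kernel follows El Karoui (2010).
- The logarithmic term in (3.3) is the mean correction for real Wishart matrices (Bai and Silverstein, 2004).

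## 2 Model and Assumptions

### 2.1 Multi-Head Self-Attention

Head $\ell\in\{1,\dots,h\}$ has queries and keys $Q_\ell,K_\ell\in\mathbb R^{n\times k}$ and values $V_\ell\in\mathbb R^{n\times p}$. The total widths are $D_{\rm K}=hk$ and $D_{\rm V}=hp$, and the output width is $D_{\rm O}$. For fixed $\beta>0$, put

$$A_\ell=\operatorname{softmax}\big(\beta Q_\ell K_\ell^\top/\sqrt k\big),\qquad 
\operatorname{MHA}=[A_1V_1,\dots,A_hV_h]\,G_{\rm O}/\sqrt{D_{\rm V}},$$

where softmax acts on rows and $G_{\rm O}\in\mathbb R^{D_{\rm V}\times D_{\rm O}}$.

The heads form $h_{\rm KV}$ groups of equal size, and each group shares one key matrix and one value matrix. This covers unshared heads, grouped-query attention (Ainslie et al., 2023), and multi-query attention (Shazeer, 2019).

### 2.2 Assumptions

As in Hayase and Karakida (2026), the input tokens are orthogonal and the projection weights are independent Gaussians. Equivalently, the query matrices, the distinct key and value matrices, and $G_{\rm O}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. The ratios

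$$\gamma_{\rm K}=D_{\rm K}/n,\qquad\gamma_{\rm V}=D_{\rm V}/n,\qquad\gamma_{\rm O}=D_{\rm O}/n$$

stay in a fixed compact subset of $(0,\infty)$. All formulas are evaluated at these finite-$n$ ratios. The integers $h$ and $h_{\rm KV}$ may depend on $n$ arbitrarily. Write

$$b=\beta^2,\qquad c=\frac{b}{e^b-1},\qquad r=\frac pk=\frac{\gamma_{\rm V}}{\gamma_{\rm K}},\qquad\varepsilon=\frac1h+\frac1k .$$

We also allow the query rows, or both query and key rows, to be rescaled to length $\sqrt k$. The latter is QK normalization (Henry et al., 2020). The three variants enter the results only through two constants.

| Variant | Rescaled rows | $\kappa_0$ | $\kappa_1$ |
|---|---|---|---|
| Plain | none | $b/2$ | $-b^2/2-bc$ |
| Q-normalized | queries | $b/2$ | $b^2/2$ |
| QK-normalized | queries and keys | $0$ | $\frac72b(b+c)-2b$ |

For an independent query $q$ and key $\mathsf k$, define

$$\phi(q,\mathsf k)=\frac{e^{\beta q\cdot\mathsf k/\sqrt k}}{\mathbb E_{\mathsf k}e^{\beta q\cdot\mathsf k/\sqrt k}},\qquad T=\mathbb E\phi^2-1,\qquad F=\frac{\operatorname{MHA}}{\sqrt{\gamma_{\rm O}T}} .$$

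This scaling compares head counts at equal output energy. After the uniform attention component is removed, the mean squared row norm of $F$ is $1+O(1/n)$ (Appendix A.2). In the Q-normalized variant, $T=e^b-1$, and even the law of an attention row does not depend on $h$.

## 3 The Square-Root Law

Let $\nu_n$ be the empirical eigenvalue law of $FF^\top$, and put

$$w_n(\lambda)=\int\frac{x}{x+\lambda}\,d\nu_n(x),\qquad\lambda>0.$$

Let $\mathrm{MP}_t$ be the Marchenko–Pastur law with mean one and variance $t$. Let $\rho$ be the law of $1-c+cx$ for $x\sim\mathrm{MP}_{1/\gamma_{\rm K}}$. The fixed-$h$ law of Hayase and Karakida is $\nu\boxtimes\mathrm{MP}_{1/h}$, where

$$\nu=\rho\boxtimes\mathrm{MP}_{1/\gamma_{\rm V}}\boxtimes\mathrm{MP}_{1/\gamma_{\rm O}} .$$

Write $w_h(\lambda)$ and $w(\lambda)$ for the integrals of $x/(x+\lambda)$ against $\nu\boxtimes\mathrm{MP}_{1/h}$ and $\nu$. Set

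$$\Pi(w)=(1-w)\Big(1-\frac w{\gamma_{\rm V}}\Big)\Big(1-\frac w{\gamma_{\rm O}}\Big),\qquad
\Phi(\zeta)=\gamma_{\rm K}\Big[\frac{1-c}{c}\zeta+\frac{\zeta}{1+\zeta}\Big].$$

Then $w_h$ is the unique root in $(0,\min\{1,\gamma_{\rm V},\gamma_{\rm O}\})$ of

$$w_h=\Phi(\zeta_h),\qquad \gamma_{\rm K}\lambda\zeta_h=c\,(1-w_h/h)\,\Pi(w_h).\tag{3.1}$$

This is the scalar equation in Section 5.1 of their paper, after the substitution $\zeta_h=cw_h\mathscr S_\rho(-w_h)/\gamma_{\rm K}$, where $\mathscr S_\rho$ is the $S$-transform. Let $(w,\zeta)$ solve (3.1) with $1/h=0$, and put $\xi=\zeta/(1+\zeta)$. Since $\gamma_{\rm K}\xi<w<\gamma_{\rm V}$, we have $\xi^2<r$. Define two functions of $\lambda$:

$$\mathcal A=\tfrac12w^2,\tag{3.2}$$

$$\mathcal B=\gamma_{\rm K}\Big[\kappa_0\zeta+\kappa_1\zeta\xi+\frac{b^2}{4}\zeta^2-\frac12\log\Big(1-\frac{\xi^2}{r}\Big)\Big].\tag{3.3}$$

By the implicit function theorem, both are analytic and vanish at $\lambda=\infty$. Matching powers of $1/\lambda$ in

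$$\Lambda_{\mathcal A}\Big(\frac1{x+\lambda}\Big)=-\mathcal A'(\lambda),\qquad
\Lambda_{\mathcal B}\Big(\frac1{x+\lambda}\Big)=-\mathcal B'(\lambda)\tag{3.4}$$

therefore defines linear functionals that vanish on constants and are bounded on functions analytic in a fixed disk.

**Theorem 3.1 (Spectral expansion).** *There is a constant $k_0$ such that the following hold in all three variants, uniformly over $h$ with $k\ge k_0$, over $h_{\rm KV}$, and over $\lambda$ in compact subsets of $(0,\infty)$:*

$$\mathbb Ew_n=w_h+\frac{\lambda\mathcal B'}{k}+O\big(k^{-3/2}+n^{-2/3}\big),\qquad 
w_h=w+\frac{\lambda\mathcal A'}{h}+O(h^{-2}),\tag{3.5}$$

$$\sqrt{\operatorname{Var}w_n}=O\Big(\frac1{k\sqrt{h_{\rm KV}}}+k^{-3/2}+n^{-2/3}\Big).\tag{3.6}$$

*For every entire function $\varphi$ that is bounded on $[0,\infty)$,*

$$\mathbb E\int\varphi\,d\nu_n=\int\varphi\,d\nu+\frac{\Lambda_{\mathcal A}(\varphi)}h+\frac{\Lambda_{\mathcal B}(\varphi)}k+O(\varepsilon^{5/4}).\tag{3.7}$$

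We apply the theorem to two readout criteria $R_n(h)$. Both are averaged over the initialization, with the total widths fixed as $h$ varies.

- **Bayes error.** Observe $\sqrt nF\vartheta$ plus $\mathcal N(0,\sigma^2I_n)$ noise, where $\vartheta\sim\mathcal N(0,I/D_{\rm O})$ and $\sigma>0$. The criterion is the least mean squared error of any estimator of $\vartheta$ that knows $F$.
- **Training loss.** Fix a nonzero target $y$ with $\mathbf 1^\top y=0$, and run gradient flow on $\frac12\|F\vartheta-y\|^2$ from zero. The criterion is $\mathbb E\|F\vartheta(t)-y\|^2/\|y\|^2$ at a time $t>0$.

**Theorem 3.2 (Square-root law).** *Consider either criterion in a normalized variant, or the Bayes error in the plain variant with $r\le1$. Let $R_\infty,A_*,B_*$ be the constants in Section 5.1, which do not depend on $h$ or $h_{\rm KV}$. Then $A_*,B_*>0$. Put*

$$h_*=\sqrt{A_*D_{\rm K}/B_*}.$$

1. *There is $k_1$ such that $R_n(h)-R_\infty\asymp1/h+1/k$ for large $n$, uniformly over all $h$ with $k\ge k_1$.*
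2. *If $h,k\to\infty$, then*
$$R_n(h)-R_\infty=(1+o(1))\sqrt{\frac{A_*B_*}{D_{\rm K}}}\Big(\frac h{h_*}+\frac{h_*}h\Big).$$
3. *Over any set of head counts with $k\ge k_1$ that contains some $h\sim h_*$, every minimizer of $R_n$ is asymptotic to $h_*$.*
4. *For the Bayes error in a normalized variant with unshared heads, one may take $k_1=\max\{2,\,2c/(1-c)\}$.*

At $\beta=1$, part 4 covers every head width $k\ge3$. If divisibility allows only some $h\asymp h_*$, as with powers of two, part 1 still shows that every minimizer has order $\sqrt{D_{\rm K}}$.

## 4 Proof of the Expansion

The proof passes through the following quantities.

| Quantity | Transformation | Control used |
|---|---|---|
| $w_n$ | Softmax layer | Initial model |
| $w_\Sigma$ | Average over queries and output weights | Error $\prec n^{-1}$ |
| $w^\circ$ | Remove the row normalizers | Error $\prec(nk)^{-1/2}$ |
| $\bar w$ | Average over keys and values | Bias $O(h_{\rm KV}^{-1}k^{-2})$ |
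| $w_h$ | Expand the covariance of one head | Explicit term of order $1/k$ |

We write $X\prec x$ if, for all $m\ge1$ and $\delta>0$, there are $C$ and $k_0$ with $\|X\|_{L^m}\le Cn^\delta x$ whenever $k\ge k_0$. Uniform bounds of this kind are preserved by products, conditional expectations, and maxima over polynomially many variables. The threshold serves only to bound exponential moments of $|q|^2/k$, so in the normalized variants these bounds hold for all $k\ge2$. Throughout, $p\asymp k$ and $hk\asymp n$.

For a positive trace-class operator $\Omega$, put $\operatorname{df}(\Omega)=\operatorname{Tr}\Omega(I+\Omega)^{-1}$. Thus $w_n=n^{-1}\operatorname{df}(FF^\top/\lambda)$. We use three standard facts, with $m\ge2$.

- **Poincaré.** On any product of standard Gaussian spaces and spheres $\sqrt k\,S^{k-1}$ with $k\ge2$, we have $\|f-\mathbb Ef\|_{L^m}\le C_m\|\nabla f\|_{L^m}$.
- **Marcinkiewicz–Zygmund.** For i.i.d. centered $U_i$ in a Hilbert space, $\|\sum t_iU_i\|_{L^m}\le C_m(\sum t_i^2)^{1/2}\|U_1\|_{L^m}$.
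- **Stability.** If $f$ is nonincreasing, then $|x-y|\le|x-f(x)|+|y-f(y)|$.

The next lemma is applied to the output weights, the queries, and the keys. It is proved in Appendix A.1.

**Lemma 4.1 (Sample covariances).** *Let $x_1,\dots,x_N$ be i.i.d. in a separable real Hilbert space, with finite fourth moment. Put $\Omega=\mathbb E\,x_1\otimes x_1$ and $S=N^{-1}\sum x_i\otimes x_i$. Suppose that $\operatorname{Var}\langle x_1,Hx_1\rangle\le\eta\|H\|^2$ for all bounded $H$. With $\tau=(\eta+\|\Omega\|_F^2)/N$,*

$$\Big|\mathbb E\operatorname{df}(S)-\operatorname{df}\Big(\big(1-N^{-1}\mathbb E\operatorname{df}(S)\big)\Omega\Big)\Big|\le2\tau+\tau^2 .$$

For one head with key rows $\mathsf k_j$ and value rows $v_j$, put $\phi_j=\phi(\cdot,\mathsf k_j)$ and

$$Z(q)=\frac1n\sum_j\phi_j(q),\qquad u(q)=\frac1{\sqrt{nT}}\sum_j\phi_j(q)v_j,\qquad g(q)=\frac{u(q)}{Z(q)} .$$

The output of the head at query $q$ is $\sqrt{T/n}\,g(q)$. Let $\mathbb E_q$ average over the query alone, let $L^2$ refer to the query law, and set

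$$\psi_j=T^{-1/2}(\phi_j-\mathbb E_q\phi_j)\in L^2.$$

**Lemma 4.2 (Feature estimates).** *Each fixed moment of $\|\psi_j\|$ and of $\sqrt k\,\|\partial_{\mathsf k_j}\phi_j\|_{\mathbb R^k\to L^2}$ is bounded for $k$ above a threshold as in the definition of $\prec$. Moreover,*

$$Z^{-1}\prec1,\qquad Z-1\prec n^{-1/2},\qquad\mathbb E_qZ-1\prec(nk)^{-1/2},$$

$$|u|+|g|\prec\sqrt k,\qquad\|\partial_qu\|+\|\partial_qg\|\prec1 .$$

The proof is in Appendix A.2.

### 4.1 Averaging over Queries and Output Weights

Let $\Sigma_\ell=\operatorname{Cov}_q(g_\ell)$ and $\Sigma=\bigoplus_\ell\Sigma_\ell$. For $0\le x\le\min\{1,\gamma_{\rm O}\}$, define the decreasing functions

$$s(x)=\frac{1-x/\gamma_{\rm O}}{\lambda\gamma_{\rm V}},\qquad a(x)=(1-x)s(x).$$

Let $w_\Sigma$ be the root of $x=n^{-1}\operatorname{df}(a(x)\Sigma)$.

**Lemma 4.3.** *We have $w_n-w_\Sigma\prec n^{-1}$.*

*Proof.* Let $Y\in\mathbb R^{n\times D_{\rm V}}$ have rows $y_i=(g_\ell(q_{\ell,i})-\mathbb E_qg_\ell)_\ell$. The matrix $YG_{\rm O}/\sqrt{D_{\rm V}D_{\rm O}}$ differs from $F$ by rank at most one. We substitute it for $F$, which changes $w_n$ by at most $1/n$.

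Given the keys and values, the $y_i$ are i.i.d. and centered, with covariance $\Sigma$. The Jacobian of $y_i$ in its queries is block diagonal, so its norm is $\prec1$. Also $|y_i|\prec\sqrt n$. Poincaré gives

$$\|\Sigma\|\prec1,\qquad\sup_{\|H\|\le1}\operatorname{Var}_q\langle y_i,Hy_i\rangle\prec n,\qquad\langle y_i,y_j\rangle\prec\sqrt n\quad(i\ne j).$$

Hence $\|\Sigma\|_F^2\prec n$ and $\|YY^\top/n\|_F^2\prec n$.

Put $f(s)=n^{-1}\operatorname{df}(sY^\top Y/n)$ and $s_0=s(w_\Sigma)$. Apply Lemma 4.1 to the rows $\sqrt{s_0}\,y_i$, for which $\tau\prec1$. It shows that $\mathbb E_qf(s_0)$ solves $x=n^{-1}\operatorname{df}((1-x)s_0\Sigma)$ up to an error $\prec n^{-1}$. Since $w_\Sigma$ solves this equation exactly, stability gives $\mathbb E_qf(s_0)-w_\Sigma\prec n^{-1}$. The gradient of $nf(s_0)$ in $Y$ has Frobenius norm at most $\sqrt{s_0}$. Poincaré in the queries therefore gives

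$$w_\Sigma-f(s(w_\Sigma))\prec n^{-1}.$$

Given $Y$, the columns of $F$ are i.i.d. Gaussian. Lemma 4.1 applies with $N=D_{\rm O}$, $\Omega=YY^\top/(\lambda D_{\rm V})$, and $\eta=2\|\Omega\|_F^2$. Thus $\tilde w=\mathbb E[w_n\mid Y]$ satisfies $\tilde w-f(s(\tilde w))\prec n^{-1}$, and stability gives $\tilde w-w_\Sigma\prec n^{-1}$.

Finally, the gradient of $nw_n$ in $G_{\rm O}$ has norm at most $\|Y\|_F/\sqrt{\lambda D_{\rm V}D_{\rm O}}\prec1$. Hence $w_n-\tilde w\prec n^{-1}$. ∎

### 4.2 Removing the Row Normalizers

The normalizer fluctuates on the scale $n^{-1/2}$. Its effect on the covariance is smaller by a factor $k^{-1/2}$. Put

$$\Sigma_\ell^\circ=\operatorname{Cov}_q(u_\ell),\qquad \Psi(a)=\frac1n\sum_\ell\operatorname{df}(a\Sigma^\circ_\ell),$$

and let $w^\circ$ be the root of $x=\Psi(a(x))$.

**Lemma 4.4.** *We have $w_\Sigma-w^\circ\prec(nk)^{-1/2}$.*

*Proof.* Fix a head and write $g=(1+\omega)u$, where $\omega=Z^{-1}-1=-(Z-1)+(Z-1)^2/Z$. By Lemma 4.2, $\omega\prec n^{-1/2}$ and $\mathbb E_q\omega\prec(nk)^{-1/2}$.

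Let $H$ be symmetric with $\|H\|\le1$, and put $X_H=\langle u-\mathbb E_qu,Hu\rangle$. Then

$$\operatorname{Tr}H(\Sigma_\ell-\Sigma_\ell^\circ)=2\,\mathbb E_q\omega\;\mathbb E_qX_H+2\operatorname{Cov}_q(\omega,X_H)+\operatorname{Tr}H\operatorname{Cov}_q(\omega u).$$

We have $\sup_H|\mathbb E_qX_H|\prec k$. Since $|\nabla_qX_H|\le\|\partial_qu\|(2|u|+\mathbb E_q|u|)$, Poincaré gives $\sup_H\operatorname{Var}_qX_H\prec k$. The last term is at most $\mathbb E_q\omega^2|u|^2\prec k/n$.

Taking the supremum over $H$ bounds the trace norm: $\|\Sigma_\ell-\Sigma^\circ_\ell\|_1\prec\sqrt{k/n}$. The function $\operatorname{df}$ is $1$-Lipschitz in trace norm. Stability now bounds the difference of the roots by $(h/n)\sqrt{k/n}\asymp(nk)^{-1/2}$. ∎

### 4.3 Averaging over Keys and Values

Let $\bar w$ be the root of $x=\mathbb E\Psi(a(x))$, and put $\bar a=a(\bar w)$. This equation involves only the law of one head, so $\bar w$ does not depend on $h_{\rm KV}$.

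Since $\mathbb E\operatorname{Tr}\Sigma^\circ_\ell=p\,\mathbb E\|\psi_1\|^2\le p$, we have $\bar w\le\gamma_{\rm V}\bar a$. A small $\bar a$ would thus force a small $\bar w$, whereas $a(0)=1/(\lambda\gamma_{\rm V})$. Hence $\bar a$ stays in a compact subset of $(0,\infty)$.

**Lemma 4.5.** *Let $a$ lie in a compact subset of $(0,\infty)$, and let $f(x)$ be $ax/(1+ax)$ or its derivative in $a$. Then $\operatorname{Var}\operatorname{Tr}f(\Sigma^\circ_\ell)=O(1)$. Moreover,*

$$\mathbb E(w^\circ-\bar w)^2+|\mathbb Ew^\circ-\bar w|=O(h_{\rm KV}^{-1}k^{-2}).$$

*Proof.* Write $\Sigma^\circ_\ell=U^*U$, where $U=n^{-1/2}\sum_j\psi_j\otimes v_j$ maps $\mathbb R^p$ to $L^2$. The gradient of $\operatorname{Tr}f(U^*U)$ in $U$ is $2Uf'(U^*U)$. Its operator norm is bounded, because $\sqrt x\,|f'(x)|$ is bounded. The squared gradient in the keys and values is therefore at most

$$\frac Cn\sum_j\big(\|\psi_j\|^2+\|\partial_{\mathsf k_j}\phi_j\|^2|v_j|^2\big).$$

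This has expectation $O(1)$, and Poincaré proves the first claim.

The groups are independent, so $\Psi(\bar a)$ and $\Psi'(\bar a)$ have variance $O(v)$, where $v=h_{\rm KV}^{-1}k^{-2}$. By stability, $\delta=w^\circ-\bar w$ satisfies $|\delta|\le|\Psi(\bar a)-\mathbb E\Psi(\bar a)|$. Hence $\mathbb E\delta^2=O(v)$.

For every $a\ge0$, the first-order Taylor remainder of $\Psi$ at $\bar a$ is at most $\gamma_{\rm V}(a-\bar a)^2/\bar a^2$ in absolute value. Also $0\le\Psi'(\bar a)\le\gamma_{\rm V}/\bar a$. Thus

$$\delta=\Psi(\bar a)-\mathbb E\Psi(\bar a)+\Psi'(\bar a)a'(\bar w)\delta+O(\delta^2).$$

Taking expectations gives $\big(1-a'(\bar w)\mathbb E\Psi'(\bar a)\big)\mathbb E\delta=O(v)$. The prefactor is at least one. ∎

### 4.4 Expanding the Covariance of One Head

Let $\mathcal K=\mathbb E\,\psi_1\otimes\psi_1$ be the centered softmax kernel operator on $L^2$. Let $P_1$ be the projection onto linear functions. The following lemma is proved in Appendix A.3.

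**Lemma 4.6 (Softmax kernel).** *We have $\operatorname{Tr}\mathcal K=1+O(1/k)$ and $\|\mathcal K-(c/k)P_1\|_F=O(1/k)$. Uniformly for bounded $\zeta\ge0$, with $\xi=\zeta/(1+\zeta)$,*

$$\operatorname{df}\Big(\frac{k\zeta}{c}\mathcal K\Big)=\frac{k}{\gamma_{\rm K}}\Phi(\zeta)-\Big[\kappa_0\zeta+\kappa_1\zeta\xi(2-\xi)+\frac{b^2}2\zeta^2\Big]+O(k^{-1/2}).$$

Put $G(s)=\int(1-c+cx+s)^{-1}d\mathrm{MP}_r(x)$ and $\chi=(1+rcG)^{-1}$. The Marchenko–Pastur equation says that $G$ is the unique positive solution of

$$1=(s+1-c)G+c\chi G.\tag{4.1}$$

Evaluating at $s=1/a$, define

$$\Delta(a)=\frac{\chi(1-\chi)^2}{r-(1-\chi)^2}.$$

**Lemma 4.7 (One head).** *Let $a$ lie in a compact subset of $(0,\infty)$. Put $\mathsf d=\mathbb E\operatorname{df}(a\Sigma^\circ_\ell)$ and $M=a(p-\mathsf d)$. Then*

$$\mathsf d=\operatorname{df}\big((1-\mathsf d/n)M\mathcal K\big)-\Delta(a)+O(\sqrt\varepsilon).$$

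*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\widehat{\mathcal K}=n^{-1}\sum_j\psi_j\otimes\psi_j$, padded with zeros. By rotation invariance of the values,

$$\Sigma_\ell^\circ=\sum_i\mu_iz_iz_i^\top,$$

where the $z_i\sim\mathcal N(0,I_p)$ are independent of each other and of the keys. Put $R=(\Sigma^\circ_\ell+a^{-1})^{-1}$. Then $M=\mathbb E\operatorname{Tr}R$, and Jensen's inequality gives $M\asymp k$.

*An exact identity.* Let $X_i=\mu_iz_i^\top Rz_i$. Gaussian integration by parts, given the keys, yields

$$\mathbb E_zX_i=\mu_i\mathbb E_z[(1-X_i)\operatorname{Tr}R]-\mu_i^2\,\mathbb E_zz_i^\top R^2z_i .$$

Write $\operatorname{Tr}R=M+(\operatorname{Tr}R-M)$, divide by $1+M\mu_i$, sum over $i$, and average over the keys. With

$$\mu_i'=\frac{\mu_i^2}{1+M\mu_i},\qquad\Sigma'=\sum_i\mu_i'z_iz_i^\top,\qquad\Theta=\operatorname{Tr}\widehat{\mathcal K}-M\sum_i\mu_i'-\operatorname{Tr}\Sigma'R,$$

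the result is

$$\mathsf d=\mathbb E\operatorname{df}(M\widehat{\mathcal K})+\operatorname{Cov}(\operatorname{Tr}R,\Theta)-\mathbb E\operatorname{Tr}\Sigma'R^2.\tag{4.2}$$

*Comparison with a Wishart matrix.* Put $\mu_i^*=(c/k)\mathbf 1_{i\le k}$ and $\delta^2=\sum_i(\mu_i-\mu_i^*)^2$. The Hoffman–Wielandt and Marcinkiewicz–Zygmund inequalities, with Lemma 4.6, give

$$\|\delta\|_{L^4}+\|\operatorname{Tr}\widehat{\mathcal K}-1\|_{L^4}=O(n^{-1/2}+k^{-1})=O(\sqrt{\varepsilon/k}).$$

Let $W=k^{-1}\sum_{i\le k}z_iz_i^\top$, $\Sigma_*=(1-c)I+cW$, and $R_*=(\Sigma_*+a^{-1})^{-1}$. We have

$$\Sigma^\circ_\ell-\Sigma_*=\sum_i(\mu_i-\mu_i^*)(z_iz_i^\top-I)+(\operatorname{Tr}\widehat{\mathcal K}-1)I.\tag{4.3}$$

Applying Marcinkiewicz–Zygmund given the keys, we find that $\|\Sigma^\circ_\ell-\Sigma_*\|_F$, and hence $\|R-R_*\|_F$, is $O(\sqrt{k\varepsilon})$ in $L^4$.

Let $\chi_M=(1+cM/k)^{-1}$. The map $\mu\mapsto\mu^2/(1+M\mu)$ is $M^{-1}$-Lipschitz and is at most $\mu^2$. Therefore

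$$\sum_i\Big|\mu_i'-\frac{c^2\chi_M}{k^2}\mathbf 1_{i\le k}\Big|\le\frac{\sqrt k\,\delta}{M}+\delta^2=O(\sqrt\varepsilon/k)\quad\text{in }L^2.$$

It follows that $\|\Sigma'-c^2\chi_MW/k\|_1=O(\sqrt\varepsilon)$ in $L^2$. Since $\|W\|_F=O(\sqrt k)$ in $L^4$, we obtain, for $j=1,2$,

$$\operatorname{Tr}\Sigma'R^j=\frac{c^2\chi_M}k\operatorname{Tr}WR_*^j+O(\sqrt\varepsilon)\quad\text{in }L^2.\tag{4.4}$$

By Poincaré, $\operatorname{Var}\operatorname{Tr}WR_*=O(1)$. Thus $\Theta$ is within $O(\sqrt\varepsilon)$ of a constant in $L^2$. Lemma 4.5 gives $\operatorname{Var}\operatorname{Tr}R=O(1)$, so the covariance in (4.2) is $O(\sqrt\varepsilon)$.

Lemma 4.1 for $W$ and stability give $p^{-1}\mathbb E\operatorname{Tr}(\Sigma_*+s)^{-1}=G(s)+O(1/k)$, locally uniformly in $s>0$. A difference quotient with step $k^{-1/2}$ shows that the derivatives in $s$ agree up to $O(k^{-1/2})$. Also $M/p=G(1/a)+O(\sqrt\varepsilon)$, so $\chi_M=\chi+O(\sqrt\varepsilon)$.

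By (4.1), $\int cx(1-c+cx+s)^{-1}d\mathrm{MP}_r=c\chi G$. Differentiating this identity and (4.1) gives

$$\int\frac{cx\;d\mathrm{MP}_r(x)}{(1-c+cx+s)^2}=-c\chi^2G'=\frac{c\chi^2G^2}{1-rc^2\chi^2G^2}.$$

Since $rc\chi G=1-\chi$, equation (4.4) yields $\mathbb E\operatorname{Tr}\Sigma'R^2=\Delta(a)+O(\sqrt\varepsilon)$.

*Averaging over the keys.* Poincaré and Lemma 4.2 give $\operatorname{Var}\langle\psi_1,H\psi_1\rangle\le C\|H\|^2/k$. Also $\|\mathcal K\|_F^2=O(1/k)$. Lemma 4.1 applies to the vectors $\sqrt M\psi_j$ with $\tau=O(k/n)$, and gives

$$\mathbb E\operatorname{df}(M\widehat{\mathcal K})=\operatorname{df}(\alpha M\mathcal K)+O(k/n),\qquad\alpha=1-n^{-1}\mathbb E\operatorname{df}(M\widehat{\mathcal K}).$$

By (4.2), $\alpha=1-\mathsf d/n+O(1/n)$. Replacing $\alpha$ by $1-\mathsf d/n$ costs another $O(k/n)=O(\varepsilon)$. ∎

### 4.5 Conclusion of the Proof

*Proof of Theorem 3.1.* Apply Lemma 4.7 at $a=\bar a$, so that $\bar w=h\mathsf d/n=\gamma_{\rm K}\mathsf d/k$. Define

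$$\zeta_h(x)=\frac{c(1-x/h)\Pi(x)}{\gamma_{\rm K}\lambda},\qquad N_h(x)=x-\Phi(\zeta_h(x)).$$

Then $(1-\mathsf d/n)M=k\zeta_h(\bar w)/c$. On $[0,\min\{1,\gamma_{\rm V},\gamma_{\rm O}\}]$ we have $N_h'\ge1$, and $N_h(w_h)=0$. Lemmas 4.6 and 4.7 give $N_h(\bar w)=O(1/k)$. Hence $\bar w=w_h+O(1/k)=w+O(\varepsilon)$.

We may therefore evaluate the correction terms at $(w,\zeta)$. By (3.1), $G=\zeta/(rc)$ solves (4.1) at $s=1/a(w)$, so $\chi=1-\xi$ there. This gives $N_h(\bar w)=-B/k+O(\sqrt\varepsilon/k)$, where

$$B=\gamma_{\rm K}\Big[\kappa_0\zeta+\kappa_1\zeta\xi(2-\xi)+\frac{b^2}2\zeta^2+\frac{\xi^2(1-\xi)}{r-\xi^2}\Big]=\zeta\,\frac{d\mathcal B}{d\zeta}.\tag{4.5}$$

Differentiating $N_\infty(w)=0$ in $\lambda$ gives $1/N_\infty'(w)=-\lambda\zeta'/\zeta$. Since $N_h'=N_\infty'(w)+O(\varepsilon)$ between $w_h$ and $\bar w$,

$$\bar w=w_h+\lambda\mathcal B'/k+O(\sqrt\varepsilon/k).$$

Now $\sqrt\varepsilon/k\le C(k^{-3/2}+(nk)^{-1/2})$, and Young's inequality gives

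$$n^{1/18}(nk)^{-1/2}\le k^{-3/2}+n^{-2/3}.$$

Lemmas 4.3–4.5 thus prove (3.6) and the first formula in (3.5). The second follows from $w_h(\lambda)=w\big(\lambda/(1-w_h/h)\big)$.

Finally, $\varepsilon\ge2/\sqrt{D_{\rm K}}$, so all errors in (3.5) are $O(\varepsilon^{4/3})$. Lemma A.1, with $\mu=\mathbb E\nu_n$ and $\Lambda=\nu+\Lambda_{\mathcal A}/h+\Lambda_{\mathcal B}/k$, gives (3.7). ∎

## 5 Spectra and Learning

### 5.1 Readout Predictions

The Bayes estimator is ridge regression with $\lambda=\sigma^2\gamma_{\rm O}$. Its error is the trace of the posterior covariance, namely $1-w_n(\lambda)/\gamma_{\rm O}$.

The training loss is $\mathbb E\,y^\top e^{-2tFF^\top}y/\|y\|^2$. Permuting query rows shows that $\mathbb Ee^{-2tFF^\top}$ commutes with all permutation matrices. As Hayase and Karakida (2026) observe, the loss is then within $1/n$ of $\mathbb E\int e^{-2tx}d\nu_n$.

Theorem 3.1 therefore gives, for both criteria,

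$$R_n(h)=R_\infty+\frac{A_*}h+\frac{B_*}k+O(\varepsilon^{5/4}),\tag{5.1}$$

with the following constants.

| Criterion | $R_\infty$ | $A_*$ | $B_*$ |
|---|---|---|---|
| Bayes error | $1-w/\gamma_{\rm O}$ | $-\lambda\mathcal A'/\gamma_{\rm O}$ | $-\lambda\mathcal B'/\gamma_{\rm O}$ |
| Training loss | $\int e^{-2tx}d\nu$ | $\Lambda_{\mathcal A}(e^{-2tx})$ | $\Lambda_{\mathcal B}(e^{-2tx})$ |

### 5.2 Signs of the Corrections

**Lemma 5.1.** *In the cases listed in Theorem 3.2, $A_*>0$ and $B_*>0$.*

*Proof.* For the Bayes error, $w'<0$ and $\zeta'<0$. Hence $A_*>0$, and $B_*$ has the sign of $B$ in (4.5). In the normalized variants $\kappa_0,\kappa_1\ge0$, because $b+c>1$, so $B>0$. The plain variant is treated in Appendix B.1.

For the training loss we use multiplicative subordination (Biane, 1998; Belinschi and Bercovici, 2007). Write $\psi_\mu(z)=\int zx(1-zx)^{-1}d\mu$. For laws $\mu,\mu'\neq\delta_0$ on $[0,\infty)$, there is an analytic self-map $\omega$ of $\mathbb C\setminus[0,\infty)$ with $\psi_{\mu\boxtimes\mu'}=\psi_\mu\circ\omega$. It preserves the upper half-plane and the negative axis.

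Apply this to $\nu$ with $\mu=\rho$, and put $\alpha(\lambda)=-\omega(-1/\lambda)$. Then $w=-\psi_\rho(-\alpha)$, so $w\mathscr S_\rho(-w)=\alpha(1-w)$ and

$$\zeta=\frac c{\gamma_{\rm K}}\int\frac{\alpha}{1+\alpha x}\,d\rho(x).$$

Thus $\zeta$ and $\xi$ are analytic off $(-\infty,0]$ and positive on $(0,\infty)$. They have negative imaginary part on the upper half-plane and vanish at infinity. Every such function has the form $\int(x+\lambda)^{-1}d\pi(x)$ for a positive measure $\pi$ on $[0,\infty)$ (Schilling et al., 2012, Chapter 7). Here $\pi$ is finite, because both functions are $O(1/\lambda)$.

Consequently $\zeta$, $\xi$, and also $w$ are Laplace transforms of bounded, continuous, strictly positive functions. Expanding the logarithm in (3.3) writes $\mathcal B$ as a sum of products of $\zeta$ and $\xi$ with nonnegative coefficients. Products correspond to convolutions. So $\mathcal B$ is the Laplace transform of a function $\widehat{\mathcal B}$, which the term in $\zeta^2$ bounds below by a continuous, strictly positive function on $(0,\infty)$.

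For large $\lambda$, both $t\widehat{\mathcal B}(t)$ and the continuous function $t\mapsto\Lambda_{\mathcal B}(e^{-tx})$ have Laplace transform $-\mathcal B'$. By uniqueness, $\Lambda_{\mathcal B}(e^{-tx})>0$ for all $t>0$. The same argument applies to $\mathcal A=w^2/2$. ∎

### 5.3 The Optimal Head Count

*Proof of Theorem 3.2.* By Lemma 5.1 and compactness, $A_*$ and $B_*$ are bounded away from zero. Part 2 is then (5.1) with $k=D_{\rm K}/h$. The same expansion proves part 1 when $h,k\ge k_1$, for a large constant $k_1$.

Suppose $h<k_1$. Pass to a subsequence on which $h$ is constant and the ratios converge. By (3.5), $\mathbb E\nu_n$ converges weakly to $\nu\boxtimes\mathrm{MP}_{1/h}$. This is the law of $\mathsf x^{1/2}\mathsf y\,\mathsf x^{1/2}$ for free $\mathsf x\sim\nu$ and $\mathsf y\sim\mathrm{MP}_{1/h}$. The conditional expectation of this operator onto the algebra of $\mathsf x$ is $\mathsf x$.

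Each criterion integrates a function $\varphi$ with $\varphi''>0$. So $\varphi-\delta x^2$ is convex on a compact interval containing both supports, for some $\delta>0$. The two second moments differ by $1/h$, and the trace Jensen inequality gives

$$\int\varphi\,d(\nu\boxtimes\mathrm{MP}_{1/h})-\int\varphi\,d\nu\ge\delta/h .$$

This completes part 1.

For part 3, the candidate $h\sim h_*$ has excess $O(n^{-1/2})$. By part 1, every minimizer has $h,k\to\infty$. Part 2 then forces $h/h_*\to1$.

For part 4, only finitely many further pairs $(k,p)$ remain. For each of them, Lemma B.1 bounds the excess away from zero. ∎

For the Bayes error, the optimal head width $k_*=D_{\rm K}/h_*$ has the closed form

$$k_*^2=D_{\rm K}\,\frac{\kappa_0\zeta+\kappa_1\zeta\xi(2-\xi)+b^2\zeta^2/2+\xi^2(1-\xi)/(r-\xi^2)}{w\,\big[(1-c)\zeta/c+\xi(1-\xi)\big]}.$$

As an example, take $\beta=1$, $\sigma^2=0.1$, and all total widths equal to $D=n$. Then $w\approx0.587$ and $\zeta\approx0.411$, and the formula gives the following values.

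| Variant | $k_*/\sqrt D$ | $k_*$ at $D=4096$ |
|---|---|---|
| Plain | $0.68$ | $43$ |
| Q-normalized | $1.25$ | $80$ |
| QK-normalized | $1.72$ | $110$ |

### 5.4 Parameter Sharing

No coefficient in (5.1) depends on $h_{\rm KV}$. Multi-query attention with $h\sim h_*$ therefore attains the optimal mean performance up to $o(n^{-1/2})$. It stores only $k+p=\Theta(\sqrt n)$ key and value entries per token.

This order is necessary among designs with $k\ge k_1$. A cache of size $o(\sqrt n)$ forces $k=o(\sqrt n)$, and the excess is then of larger order than $n^{-1/2}$.

If $h_{\rm KV}$ and $k$ both diverge, (3.6) shows that the expansion of the Bayes error also holds in probability for a single initialization.

## 6 Discussion

### 6.1 Implications for Learning

The two costs have different sources. A wide head builds $p$ output directions from only $n$ value vectors, which costs order $p/n\asymp1/h$. A narrow head departs from its Gaussian equivalent in four ways, which correspond to the terms of (3.3):

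1. Part of its energy goes into a component common to all tokens.
2. The linear share of the softmax features changes.
3. The quadratic features, of which there are about $k^2/2$, no longer act as isotropic noise.
4. The covariance of the linear features is a Wishart matrix of finite size.

The optimum is broad. Missing $h_*$ by a factor of two multiplies the excess by $5/4$. The total widths determine the leading term $R_\infty$, and the head count determines how closely it is approached.

### 6.2 Extensions

The results concern one randomly initialized layer with orthogonal inputs and no mask. They do not determine the best head count for a trained Transformer.

Within this model, the expansion holds in every variant, but two sign questions remain open for plain attention. We have not determined the sign of $B_*$ for the training loss, or for the Bayes error with $r>1$. Tying keys to values within a head changes the covariance at leading order and needs a separate expansion.

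## 7 Conclusion

We extend the spectral theory of multi-head self-attention to growing head counts and compute the first correction to Gaussian equivalence. This correction gives narrow heads a cost, which balances the benefit of many heads when head count and head width both scale as the square root of the total width. The balance is unchanged by sharing keys and values across heads.

## Appendix A Estimates for the Expansion

### A.1 Sample Covariances

*Proof of Lemma 4.1.* Let $G=(I+S)^{-1}$, let $G_1$ be the same resolvent with $x_1$ omitted, and put $U=\langle x_1,G_1x_1\rangle/N$. The Sherman–Morrison formula gives

$$Gx_1=\frac{G_1x_1}{1+U},\qquad G_1-G=\frac{G_1x_1\otimes G_1x_1}{N(1+U)}.$$

Hence $\alpha:=1-\mathbb E\operatorname{df}(S)/N=\mathbb E(1+U)^{-1}$. Put $\bar G=(I+\alpha\Omega)^{-1}$ and $X=\langle x_1,G_1\bar Gx_1\rangle$. Since $\operatorname{df}(S)-\operatorname{df}(\alpha\Omega)=\operatorname{Tr}\bar G(S-\alpha\Omega)G$,

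$$\mathbb E\operatorname{df}(S)-\operatorname{df}(\alpha\Omega)=\operatorname{Cov}\big(X,(1+U)^{-1}\big)+\alpha\,\mathbb E\operatorname{Tr}\bar G\Omega(G_1-G).$$

For $H\in\{\Omega,\bar G\Omega\}$ we have $0\le H\le\Omega$, so

$$0\le\operatorname{Tr}H(G_1-G)\le\langle x_1,G_1\Omega G_1x_1\rangle/N.$$

The right side has second moment at most $(\|\Omega\|_F^4+\eta\|\Omega\|^2)/N^2\le\tau^2$. This bounds the second term by $\tau$.

The same estimate for the removal of any other vector, with the Efron–Stein inequality, gives $\operatorname{Var}\operatorname{Tr}HG_1\le N\tau^2$. Conditioning on $G_1$, we find that $X$ and $NU$ both have variance at most $\eta+N\tau^2\le N(\tau+\tau^2)$. Since $(1+U)^{-1}$ is $1$-Lipschitz in $U\ge0$, the covariance is at most $\tau+\tau^2$ in absolute value. ∎

### A.2 Feature Estimates

*Proof of Lemma 4.2.* For Gaussian or spherical keys,

$$1\le\mathbb E_{\mathsf k}e^{tq\cdot\mathsf k/\sqrt k}\le e^{t^2|q|^2/(2k)}.$$

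For Gaussian queries $\mathbb Ee^{t|q|^2/k}=(1-2t/k)^{-k/2}$, and for normalized queries $|q|^2=k$. So each fixed moment of $\phi^{\pm1}$ is bounded, and $\max_j\phi_j\prec1$. Also $T\asymp1$, since $T>0$ and $T\to e^b-1$ by (A.1) below.

For a unit vector $e$,

$$\|(\partial_{\mathsf k_j}\phi_j)e\|^2=\frac bk\,\mathbb E_q(q\cdot e)^2\phi_j^2\le\frac{\sqrt3\,b}k(\mathbb E_q\phi_j^4)^{1/2}.$$

This proves the first assertion. Jensen's inequality gives $Z^{-m}\le n^{-1}\sum_j\phi_j^{-m}$. Given $q$, the $\phi_j$ are i.i.d. with mean one, so $\|Z-1\|_{L^m}=O(n^{-1/2})$. The variables $\mathbb E_q\phi_j-1$ are i.i.d. and centered, and are $O(k^{-1/2})$ in $L^m$ by Poincaré in the key. This proves the bounds on $Z$.

If $H$ has $n$ rows and at most $k$ columns, and is independent of $V$, then $\|V^\top H\|\prec\sqrt k\,\|H\|$. Indeed, the restriction of $V^\top$ to the range of $H$ is a Gaussian matrix of size at most $p\times k$. This gives $|u|\prec\sqrt k$ and $|g|\prec\sqrt k$.

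We also have $\|K\|\prec\sqrt n$. For spherical rows, this follows from the Gaussian bound by Jensen's inequality in the row lengths. The attention row $\pi=(\phi_j/(nZ))_j$ satisfies $\|\operatorname{diag}\pi-\pi\pi^\top\|\prec n^{-1}$, and

$$\partial_qg=\beta\sqrt{\frac n{Tk}}\,V^\top(\operatorname{diag}\pi-\pi\pi^\top)K,\qquad
\partial_qu=\frac{\beta\,V^\top\operatorname{diag}(\phi_j)K}{\sqrt{nTk}}-\frac bk\,uq^\top .$$

For normalized queries these maps are restricted to the tangent space, where the last term vanishes. Both norms are $\prec1$. ∎

For the energy claim in Section 2.2, put $Z_2=n^{-1}\sum_j\phi_j^2$. The mean squared row norm of the centered part of $F$ is $(\mathbb E[Z_2/Z^2]-1)/T$. We have $\mathbb EZ_2=T+1$, $\mathbb EZ_2(Z-1)=O(1/n)$, and

$$Z^{-2}=1-2(Z-1)+(Z-1)^2(1+2Z)/Z^2.$$

The moment bounds above then give $1+O(1/n)$.

### A.3 The Softmax Kernel

*Proof of Lemma 4.6.* Put $x=b\,q\cdot q'/k$ for independent queries $q,q'$. The operator $T\mathcal K$ is the compression to mean-zero functions of the integral operator with kernel

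$$\mathbb E_{\mathsf k}\phi(q,\mathsf k)\phi(q',\mathsf k)=\sum_{j\ge0}\alpha_j\frac{x^j}{j!}.$$

For Gaussian keys, $\alpha_j=1$. For spherical keys,

$$\mathbb E_{\mathsf k}e^{y\cdot\mathsf k}=\sum_im_i\frac{(|y|^2/2)^i}{i!},\qquad m_i=\prod_{l=0}^{i-1}\frac1{1+2l/k}=1-\frac{i(i-1)}k+O\Big(\frac{i^4}{k^2}\Big).$$

Taking $y=\beta(q+q')/\sqrt k$ in the QK-normalized variant gives $|y|^2/2=b+x$, and hence

$$\alpha_j=\frac{\sum_im_{i+j}b^i/i!}{\big(\sum_im_i(b/2)^i/i!\big)^2}=1-\frac{b^2/2+2bj+j(j-1)}k+O\Big(\frac{(1+j)^4}{k^2}\Big).$$

In all variants the $\alpha_j$ are positive, bounded, and nonincreasing in $j$. Evaluating the kernel at $q=q'$ gives

$$T=(e^b-1)\Big(1+\frac{\iota\,b(b+c)}k+O(k^{-2})\Big),\tag{A.1}$$

with $\iota=1,\,0,\,-7/2$ in the plain, Q-normalized, and QK-normalized variants. Therefore $\tilde c=\alpha_1b/T$ satisfies

$$k(\tilde c/c-1)+b^2/2=\kappa_1+O(1/k).\tag{A.2}$$

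The variable $x$ is symmetric, and $\sqrt k\,x$ has bounded exponential moments. Also $\mathbb Ex^2=b^2/k$ and $\mathbb Ex^4=3b^4k^{-2}(1+O(1/k))$. For Gaussian keys, the mean of the kernel is $1+b^2/(2k)+O(k^{-2})$. In the QK-normalized variant it equals one, because $\mathbb E_q\phi=1$ by symmetry. In all cases,

$$\operatorname{Tr}\mathcal K=1-c\kappa_0/k+O(k^{-2}).\tag{A.3}$$

Write $\mathcal K=(\tilde c/k)P_1+E_2+E_3$, where the positive operators $E_2$ and $E_3$ come from $j=2$ and $j\ge3$. By parity, $E_2P_1=0$. The covariance of $qq^\top$ has eigenvalue $2+O(1/k)$ on traceless symmetric matrices, and eigenvalue at most $2$ on the identity. Together with the moments of $x$, this gives

$$\|E_2\|=O(k^{-2}),\qquad\|E_2\|_F^2=\frac{b^2c^2}{2k^2}+O(k^{-3}),\qquad\|E_3\|_F=O(k^{-3/2}),$$

$$\operatorname{Tr}P_1E_3=\frac k{bT}\sum_{j\ge3}\frac{\alpha_j\,\mathbb Ex^{j+1}}{j!}=\frac{cb^2}{2k}+O(k^{-2}).$$

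The first two assertions follow.

Put $\tilde\zeta=\zeta\tilde c/c$, $H=(k\zeta/c)(E_2+E_3)$, and $N=(I+\tilde\zeta P_1)^{-1}$. Then $\|H\|+\|P_1H\|_F=O(k^{-1/2})$ and $\|H\|_F^2=b^2\zeta^2/2+O(k^{-1/2})$. The resolvent expansion gives

$$\begin{aligned}\operatorname{df}(\tilde\zeta P_1+H)&=\frac{k\tilde\zeta}{1+\tilde\zeta}+\operatorname{Tr}N^2H-\operatorname{Tr}NHNHN+O(\|H\|\|H\|_F^2)\\&=\frac{k\tilde\zeta}{1+\tilde\zeta}+\operatorname{Tr}H-\xi(2-\xi)\frac{b^2\zeta}2-\frac{b^2\zeta^2}2+O(k^{-1/2}).\end{aligned}$$

By (A.3), $\operatorname{Tr}H=k\zeta/c-k\tilde\zeta-\kappa_0\zeta+O(1/k)$. The derivative of $\zeta/(1+\zeta)-\zeta$ is $-\xi(2-\xi)$. Expanding around $\zeta$ and using (A.2) completes the proof. ∎

### A.4 From Resolvents to Entire Functions

**Lemma A.1.** *Let $\mu$ be a probability law on $[0,\infty)$. Let $\Lambda$ be a linear functional on functions analytic near $\{|x|\le R_0\}$, with $\Lambda(1)=1$ and $|\Lambda(f)|\le C_0\max_{|x|\le R_0}|f|$. Suppose that, for every $L\ge2R_0$,*

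$$\sup_{\lambda\in[L,2L]}\Big|(\mu-\Lambda)\Big(\frac x{x+\lambda}\Big)\Big|\le C_L\varepsilon^{4/3}.$$

*Then $|(\mu-\Lambda)(\varphi)|\le C\varepsilon^{5/4}$ for every entire $\varphi$ bounded on $[0,\infty)$. The constant depends only on $\varphi$, $R_0$, $C_0$, and $(C_L)_L$.*

*Proof.* We may assume $\varepsilon<1/2$. Fix $L$ so large that $\varrho=R_0/L$ satisfies $8\varrho\le(16e)^{-24}$, and rescale $x$ by $L$. Put

$$N=\Big\lceil\frac{\log(1/\varepsilon)}{12\log(16e)}\Big\rceil,\qquad\lambda_j=1+\frac jN,\qquad Q(x)=\prod_{j=1}^N(x+\lambda_j).$$

We have $\sum_j|Q'(-\lambda_j)|^{-1}=(2N)^{N-1}/(N-1)!\le(2e)^N$. For a polynomial $P$ of degree at most $N$, let $\|P\|$ be the sum of the absolute values of its coefficients. Partial fractions give

$$|(\mu-\Lambda)(P/Q)|\le C_L(4e)^N\|P\|\,\varepsilon^{4/3}.\tag{A.4}$$

Take $P$ to be the Taylor polynomial of $\varphi Q$ of degree $N-1$. On $|x|=2$ we have $|\varphi Q|\le C4^N$. Cauchy's estimates give $\|P\|\le C4^N$, and $|\varphi Q-P|\le C4^N|x|^N$ for $|x|\le1$. The last bound also holds for real $x\ge1$, because $\varphi$ is bounded there. Thus

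$$|\varphi-P/Q|\le C4^N|x^N/Q|$$

on the half-line and on the disk $|x|\le\varrho$.

On that disk, $|x^N/Q|\le(2\varrho)^N$. Applying (A.4) to $x^N$ therefore gives

$$\int\frac{x^N}{Q}\,d\mu\le C(4e)^N\varepsilon^{4/3}+C(2\varrho)^N.$$

Since $\mu$ is positive, these bounds combine to give

$$|(\mu-\Lambda)(\varphi)|\le C(16e)^N\varepsilon^{4/3}+C(8\varrho)^N=O(\varepsilon^{5/4}).\qquad∎$$

## Appendix B Supporting Results for the Square-Root Law

### B.1 The Sign for Plain Attention

We show that $B>0$ in (4.5) when $r\le1$. Put

$$y=\xi(2-\xi),\qquad\alpha=\frac{1-b\xi(1-2\xi)}2,\qquad f(\xi)=\frac{\xi(1-\xi)}{1+\xi}.$$

Using $\zeta\ge\xi(1+\xi)$ and $r\le1$, we obtain

$$\frac B{\gamma_{\rm K}\zeta}\ge\alpha b-bcy+f(\xi).\tag{B.1}$$

Let $m=(1-c)/c=\sum_{j\ge1}b^j/(j+1)!$. The bound $w<\gamma_{\rm V}\le\gamma_{\rm K}$ gives $m\xi<(1-\xi)^2$.

Suppose $b\ge2$. Then $c<1/3$ and $m>2$, so $\xi<1/2$ and $cy<1/4$. Moreover $b\xi(1-2\xi)\le\min\{b/8,b/m\}\le1/2$, since $m>2b$ for $b\ge4$. Hence $\alpha\ge1/4$, and (B.1) is positive.

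Suppose $b<2$. Then $\alpha\ge3/8$, and $\alpha\ge1/2$ when $\xi\ge1/2$. Also $m\ge b/2$ and $c\le2/(2+b)$. There are three ranges.

- If $\xi\le1/5$, then $y\le9/25<\alpha$.
- If $1/5\le\xi\le2/3$, concavity gives $f(\xi)\ge2/15$. The arithmetic–geometric mean inequality gives
$$\alpha_0b-\frac{2by_0}{2+b}\ge-2(\sqrt{y_0}-\sqrt{\alpha_0})^2.$$
For $\xi\le1/2$ take $(\alpha_0,y_0)=(3/8,3/4)$, and otherwise take $(1/2,8/9)$. Then $\alpha\ge\alpha_0$ and $y\le y_0$, and the right side exceeds $-0.13>-2/15$.
- If $\xi\ge2/3$, then $b<2(1-\xi)^2/\xi$ gives $\alpha+f(\xi)/b>1/(2(1-\xi^2))$. This exceeds $y$, because $2(1-\xi^2)y=2s(2+s)\le80/81$ for $s=\xi(1-\xi)\le2/9$.

In each range, (B.1) is positive. ∎

### B.2 Bounded Head Widths

**Lemma B.1.** *Consider a normalized variant with $h_{\rm KV}=h$. Fix $k$ and $p$ with $k\ge\max\{2,\,2c/(1-c)\}$. Then $\limsup_n(\mathbb Ew_n-w)<0$.*

*Proof.* Here $h\to\infty$, so Lemmas 4.3–4.5 give $\mathbb Ew_n=\bar w+o(1)$. Let $\mu_1^\infty\ge\mu_2^\infty\ge\cdots$ be the eigenvalues of $\mathcal K$, and put $\Sigma^\infty=\sum_i\mu_i^\infty z_iz_i^\top$. The argument of (4.3) gives $\mathbb E\|\Sigma_\ell^\circ-\Sigma^\infty\|_F^2=O(1/n)$. We claim that, for every $a>0$,

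$$\mathbb E\operatorname{df}(a\Sigma^\infty)<\mathbb E\operatorname{df}(a\Sigma_*)\le p\big(1-a^{-1}G(1/a)\big).\tag{B.2}$$

At $a=a(w)$, the right side is $pw/\gamma_{\rm V}$. The function $x-\mathbb E\Psi(a(x))$ is increasing and uniformly Lipschitz, and it vanishes at $\bar w$. By (B.2), it is at least a positive constant at $x=w$ for large $n$. So the claim implies the lemma.

*First inequality.* In the Q-normalized variant, $\tilde c=c$. In the QK-normalized variant the kernel has mean one, so $\alpha_0\le1$. Hence

$$T\le\sum_{j\ge1}\alpha_j\frac{b^j}{j!}\le\alpha_1(e^b-1),$$

and $\tilde c\ge c$. In both cases $\mathcal K\ge(c/k)P_1$, so $\mu_i^\infty\ge c/k$ for $i\le k$. Also $\operatorname{Tr}\mathcal K\le1$, and $\mu^\infty_{k+1}>0$ because $E_2\ne0$.

The function $\operatorname{df}$ is increasing and strictly concave. Jensen's inequality in $(z_i)_{i>k}$ gives

$$\mathbb E\operatorname{df}(a\Sigma^\infty)<\mathbb E\operatorname{df}\Big(aI+a\sum_{i\le k}\mu_i^\infty(z_iz_i^\top-I)\Big).$$

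The right side is concave in each $\mu_i^\infty$ and has zero derivative at $\mu_i^\infty=0$, so it is nonincreasing in each. Lowering every $\mu_i^\infty$ to $c/k$ yields $\mathbb E\operatorname{df}(a\Sigma_*)$.

*Second inequality.* Put $s=(1-c+1/a)/c$, $R=(W+s)^{-1}$, and $M=\mathbb E\operatorname{Tr}R$. Then $\mathbb E\operatorname{df}(a\Sigma_*)=p-M/(ac)$ and $ks\ge2$. Integration by parts, as in Lemma 4.7, gives

$$(p-sM)\Big(1+\frac Mk\Big)=M+\frac1k\big(s\operatorname{Var}\operatorname{Tr}R-\mathbb E\operatorname{Tr}WR^2\big).$$

The function $\operatorname{Tr}R$ is even in $(z_1,\dots,z_k)$, so it has no first Hermite component. The Gaussian Poincaré inequality therefore holds with constant $1/2$:

$$s\operatorname{Var}\operatorname{Tr}R\le\frac{2s}k\,\mathbb E\operatorname{Tr}WR^4\le\frac2{ks}\,\mathbb E\operatorname{Tr}WR^2\le\mathbb E\operatorname{Tr}WR^2 .$$

Thus $p-sM\le M/(1+M/k)$. The left side decreases in $M$, the right side increases, and equality is the Marchenko–Pastur equation. Hence $M\ge p\int(x+s)^{-1}d\mathrm{MP}_r=pc\,G(1/a)$, which proves (B.2). ∎
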